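# Voter Ranks and Equilibrium with Group Incentives

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith, Bueno de Mesquita and LaGatta showed that a Poisson election with group prizes and penalties has an equilibrium in threshold strategies. This paper gives a short proof that covers every distribution of policy preferences at once, with indifferent voters allowed to randomize. Adding each voter's quantile rank to her preference produces one explicit continuous map of a cube, whose fixed points are exact equilibria. The proof uses Brouwer's theorem, but no pivot formulas, correspondences or approximating games. A separate one-line identity yields the comparisons behind those authors' stability claims. Lower turnout means greater pivotality under penalties when all groups are active, and under prizes when exactly two are. With three or more groups competing for a prize at a sufficiently large common turnout, the comparison is locally reversed.

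## 1 Introduction

A party that cannot see individual ballots can still count votes by ward. It may reward the ward that supports it most, or penalize the one that supports it least. A citizen then has a reason to vote even when the winner is not in doubt, since her ballot may decide how her ward is treated. Smith, Bueno de Mesquita and LaGatta (2016), henceforth SBL, model these incentives. Their Theorem 1 states that an equilibrium exists in which each citizen compares her policy preference with thresholds specific to her group.

Their argument begins with formulas for the pivot probabilities and then divides into two cases. If preferences have a continuous distribution, Brouwer's theorem applies to the best response map. If the distribution has atoms, that map can jump, and a footnote turns to an upper hemicontinuous correspondence and Kakutani's theorem. The second case matters: SBL apply the theorem to a game in which all voters have the same policy preference.

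One change to the map removes the division into cases. Let $\varepsilon$ be a voter's preference and $U$ her rank in the population. Let $x$ be a cutoff rank, and let $\tau(x)$ be the preference at which a voter is indifferent when others use that cutoff. I replace

$$x\mapsto \Pr\big(\varepsilon<\tau(x)\big)\qquad\text{by}\qquad x\mapsto \Pr\big(\varepsilon+U<\tau(x)+x\big).$$

The new map is continuous because $\varepsilon+U$ has no atoms. The added terms cancel for the marginal voter, so no perturbation has to be sent to zero. The fixed point also specifies how indifferent voters randomize.

The saving concerns the theorem as a whole. For continuous distributions, SBL's fixed point step is already a single use of Brouwer's theorem, and there I remove only the pivot formulas. Brouwer's theorem remains. Proposition 1 shows that any proof which works for all allocation rules, as this one does, must imply it.

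SBL also conclude that high turnout competition for a prize is stable only between two groups, whereas competition to avoid a penalty is stable among any number. Formally, these are statements about the sign of the feedback from turnout to pivotality, and they rest on three separate series calculations. Section 5 derives all three signs by exchanging the vote totals of two groups.

## 2 Literature Review

Threshold equilibria in costly voting go back to Ledyard (1984) and Palfrey and Rosenthal (1985). Myerson (1998) introduced Poisson games, and Myerson (2000) proved existence for compact type sets and finite action sets. Mas-Colell (1984) and Rath (1992) give related proofs for games with a continuum of players, using fixed points of correspondences. None of these existence results is used here, nor is any result of SBL.

The closest methodological precedent is Geanakoplos (2003). In the tradition of Nash (1951), he avoids Kakutani's theorem by charging players a quadratic cost for moving away from their current strategies. The map above is a step of that kind for cutoff ranks. Equivalently, it uses the resolvent of the quantile function in the sense of Minty (1962). Spreading atoms over uniform ranks is the distributional transform; see Rüschendorf (2009). What this paper adds is their combination with a two-stage voting rule, which reduces the choice among three actions to scalar comparisons and needs no case analysis for ties.

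Proposition 1 is a converse of the type introduced by Uzawa (1962). The exchange of coordinates in Section 5 is a standard device in ranking problems (Hollander, Proschan and Sethuraman 1977). Comparing pivotal events through likelihood ratios also underlies the offset theorem of Myerson (2000).

## 3 Model Setup

The model is that of SBL. There are two parties, $\mathcal A$ and $\mathcal B$, and $K\ge2$ groups whose sizes are independent Poisson variables with means $n_1,\dots,n_K>0$. A citizen either abstains or pays $c$ to vote for one party. The party with more votes wins, and a fair coin settles a tie.

A citizen receives $\varepsilon$ if $\mathcal A$ wins and $0$ otherwise. These private preferences are independent draws from an arbitrary distribution on the real line. Write $G(r)=\Pr(\varepsilon<r)$ and $G(r+)=\Pr(\varepsilon\le r)$.

Let $A_k$ and $B_k$ count the votes of group $k$ for each party. Party $\mathcal A$ gives the members of group $k$ a prize worth $\zeta_A$ if $A_k=\max_i A_i>0$. It imposes a penalty $\chi_A$ on them if $A_k<\min_{i\ne k}A_i$. Party $\mathcal B$ allocates $\zeta_B$ and $\chi_B$ in the same way.

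Suppose members of group $k$ vote for $\mathcal A$ with probability $p_k$ and for $\mathcal B$ with probability $q_k$. The $2K$ totals $A_k,B_k$ are then independent Poisson variables with means $\lambda_k=n_kp_k$ and $\gamma_k=n_kq_k$. Each voter assigns this same distribution to the votes cast by everyone else (environmental equivalence; Myerson 1998). Group $k$ is *active* if $\lambda_k>0$.

## 4 Pivotality and Voting

Fix a profile $(p,q)$ and a member of group $k$. If she votes for $\mathcal A$ instead of abstaining, three probabilities change:

- the probability that $\mathcal A$ wins, by the *outcome pivot* $OP_A$;
- the probability that $\mathcal A$ rewards her group, by the *prize pivot* $PP_{A,k}$;
- the probability that $\mathcal A$ penalizes her group, by the *penalty pivot* $QP_{A,k}$.

A vote for $\mathcal B$ changes the probability that $\mathcal A$ wins by $OP_B$, and the probabilities of $\mathcal B$'s prize and penalty by $PP_{B,k}$ and $QP_{B,k}$.

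### 4.1 Voting Calculus

Relative to abstention, the two votes yield expected gains

$$
\begin{aligned}
V_{Ak}(\varepsilon)&=\varepsilon\, OP_A+\zeta_A PP_{A,k}-\chi_A QP_{A,k}-c,\\
V_{Bk}(\varepsilon)&=\varepsilon\, OP_B+\zeta_B PP_{B,k}-\chi_B QP_{B,k}-c.
\end{aligned}
$$

The thresholds are defined by the indifference conditions

$$V_{Ak}(\tau_{Ak})=0,\qquad V_{Bk}(\tau_{Bk})=0,\qquad V_{Ak}(\tau_{ABk})=V_{Bk}(\tau_{ABk}).\tag{1}$$

Put $\alpha_k=\max\{\tau_{Ak},\tau_{ABk}\}$ and $\beta_k=\min\{\tau_{Bk},\tau_{ABk}\}$.

**Theorem 1** (SBL). *For every distribution $G$ there is a Nash equilibrium, with profile $(p,q)$ and thresholds solving (1), in which a member of group $k$ votes for $\mathcal A$ if $\varepsilon>\alpha_k$, votes for $\mathcal B$ if $\varepsilon<\beta_k$, and abstains if $\beta_k<\varepsilon<\alpha_k$. Voters at $\alpha_k$ or $\beta_k$ may randomize among best replies, and*

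$$G(\alpha_k)\le 1-p_k\le G(\alpha_k+),\qquad G(\beta_k)\le q_k\le G(\beta_k+).\tag{2}$$

*In particular, $p_k=1-G(\alpha_k)$ and $q_k=G(\beta_k)$ when $G$ is continuous at these points.*

**Proof.** *Thresholds.* Each pivot is the expectation of a fixed bounded function of the vote totals. It therefore equals $e^{-\sum_k(\lambda_k+\gamma_k)}$ times an everywhere convergent power series in $(\lambda,\gamma)$, and is continuous in $(p,q)$. A vote never lowers its party's chance of winning, and raises it when nobody else votes, so $OP_A>0>OP_B$. Hence (1) has unique solutions, continuous in $(p,q)$.

*A fixed point.* Write $\varepsilon=Q(U)$, where $Q$ is the nondecreasing quantile function of $G$ and the rank $U$ is uniform on $(0,1)$. A voter can draw $U$ from its conditional law given $\varepsilon$, so a rule based on $U$ is a mixed strategy. Given cutoffs $x=(x_{Ak},x_{Bk},x_{ABk})_{k\le K}\in[0,1]^{3K}$, let members of group $k$ follow this rule:

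> If $U>x_{ABk}$, select $\mathcal A$, and vote for it exactly when $U>x_{Ak}$. Otherwise select $\mathcal B$, and vote for it exactly when $U<x_{Bk}$.

Then $p_k=1-\max\{x_{Ak},x_{ABk}\}$ and $q_k=\min\{x_{Bk},x_{ABk}\}$, so each of the $3K$ thresholds $\tau_s$ is continuous in $x$. Define

$$T_s(x)=\Pr\big(Q(U)+U<\tau_s(x)+x_s\big).$$

Since $Q(u)+u$ is strictly increasing, $Q(U)+U$ has no atoms. Thus $T$ is a continuous map of the cube into itself, and by Brouwer's theorem it has a fixed point $x$.

*Optimality.* At this point, $\{u:Q(u)+u<\tau_s+x_s\}$ is an initial interval of $(0,1)$ of length $x_s$. Hence

$$
\begin{aligned}
Q(u)\le Q(v)&<\tau_s+x_s-v&&\text{for }u<v<x_s,\\
Q(u)\ge Q(v)&\ge\tau_s+x_s-v&&\text{for }u>v>x_s.
\end{aligned}
$$

Letting $v\to x_s$ shows that $U<x_s$ implies $\varepsilon\le\tau_s$, and that $U>x_s$ implies $\varepsilon\ge\tau_s$. Now $V_{Ak}$ and $V_{Ak}-V_{Bk}$ increase strictly in $\varepsilon$, while $V_{Bk}$ decreases strictly. So, with probability one, the rule selects a party with the highest gain and then chooses optimally between that party and abstention. Assigning best replies to the remaining null set of types leaves $(p,q)$ unchanged and gives an equilibrium.

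Finally, voting for $\mathcal A$ is the unique best reply when $\varepsilon>\alpha_k$, and is not a best reply when $\varepsilon<\alpha_k$. Voting for $\mathcal B$ is the unique best reply when $\varepsilon<\beta_k$, and is not a best reply when $\varepsilon>\beta_k$. This gives the stated behavior and (2). ∎

### 4.2 General Allocation Rules

The proof never uses the winner-take-all form of the rules. It applies unchanged when the probabilities of prizes and penalties are arbitrary functions of the vote totals, for instance when only the winning party distributes a prize. At this level of generality, the use of Brouwer's theorem is unavoidable in the following sense.

**Proposition 1.** *The existence of equilibrium for all prize rules and parameters with $K$ groups implies that every continuous map $h:[0,1]^K\to[0,1]^K$ has a fixed point.*

**Proof.** Extend $h$ to $[0,\infty)^K$ by truncating each argument at $1$, and put $g_k(y)=\max\{0,\,1+h_k(y)-y_k\}$. For a positive integer $n$, take $n_k=n$, $c=1$ and $\varepsilon\equiv0$, with no penalties and no prize from $\mathcal B$. With $e_k$ the $k$th unit vector, define the reward $R_k$ by

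$$R_k(a)=0\ \text{ if }a_k=0,\qquad R_k(a+e_k)-R_k(a)=g_k(a/n).$$

The increments lie in $[0,2]$ and vanish for $a_k\ge2n$. So $R_k$ can be implemented by awarding a prize $\zeta_A=4n$ with probability $R_k/(4n)$.

Choose an equilibrium $p^{(n)}$ for each $n$, and a subsequence converging to some $p$. Along it, $(A_1,\dots,A_K)/n\to p$ in probability. The gain from voting for $\mathcal A$ in group $k$ therefore tends to $g_k(p)-1=h_k(p)-p_k$, while the gain from voting for $\mathcal B$ is $-1$. A positive limit would force $p_k=1$ and so $h_k(p)>1$. A negative limit would force $p_k=0$ and so $h_k(p)<0$. Hence $h(p)=p$. ∎

## 5 Competition for Prizes and Against Penalties

Return to the rules of Section 3. In SBL's usage, competition is stable when the group with lower turnout has the stronger incentive to vote, the *underdog effect*. It is unstable when pulling ahead strengthens a group's relative incentive. The next result concerns these signs and makes no claim about a particular adjustment process.

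**Proposition 2.**

1. *If all groups are active and $\lambda_j>\lambda_k$, then $|QP_{A,j}|<|QP_{A,k}|$.*
2. *If exactly two groups $j,k$ are active and $\lambda_j>\lambda_k$, then $PP_{A,j}<PP_{A,k}$.*
3. *Fix $m\ge3$. Suppose the active groups are $1,\dots,m$, with $\lambda_1=\rho\lambda$ and $\lambda_2=\dots=\lambda_m=\lambda$. For all sufficiently large $\lambda$,*

$$D:=\frac{d}{d\rho}\big(PP_{A,1}-PP_{A,2}\big)\Big|_{\rho=1}>0.$$

**Proof.** Both $|QP_{A,k}|$ and $PP_{A,k}$ have the form $\Pr(E_k)$, where the pivotal event is

$$E_k=\Big\{A_k+1=\min_{i\ne k}A_i\Big\}\ \text{ for penalties},\qquad E_k=\Big\{A_k+1=\max\big(1,\max_{i\ne k}A_i\big)\Big\}\ \text{ for prizes}.$$

(SBL's series for the prize pivot leaves out the event that every $A_i$ is zero. That event is common to all groups and does not affect the comparisons.)

Exchanging the totals of two active groups $j$ and $k$ maps $E_k$ bijectively onto $E_j$. It multiplies the probability of an outcome $a$ by $(\lambda_j/\lambda_k)^{a_k-a_j}$. Therefore

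$$\Pr(E_j)=\mathbb E\Big[(\lambda_j/\lambda_k)^{A_k-A_j}\,\mathbf 1_{E_k}\Big].\tag{3}$$

In parts 1 and 2, $A_k\le A_j$ almost surely on $E_k$, with strict inequality on a subset of positive probability. So (3) gives $\Pr(E_j)<\Pr(E_k)$.

In part 3, (3) gives $PP_{A,1}-PP_{A,2}=\mathbb E[(1-\rho^{A_2-A_1})\mathbf 1_{E_1}]$. This is $e^{-\rho\lambda}$ times an everywhere convergent power series in $\rho$, so it can be differentiated term by term. Since the integrand vanishes at $\rho=1$,

$$D=\mathbb E\big[(A_1-A_2)\mathbf 1_{E_1}\big],$$

where all active groups now have mean $\lambda$. On $E_1$ we have $A_1-A_2\ge-1$. Writing $f_\lambda$ for the Poisson mass function, the negative contribution to $D$ is thus at most $\Pr(A_2=A_1+1)\le\max_a f_\lambda(a)$, which tends to $0$.

For the positive contribution, consider the event that $\lambda\le A_1\le\lambda+\sqrt\lambda$, that $A_3=A_1+1$, and that every other active group casts at most $\lambda-\sqrt\lambda$ votes. This event lies in $E_1$ and has $A_1-A_2\ge\sqrt\lambda$. It contributes at least

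$$\Pr\big(\lambda\le A_1\le\lambda+\sqrt\lambda\big)\cdot\Pr\big(A_2\le\lambda-\sqrt\lambda\big)^{m-2}\cdot\min_{\lambda\le a\le\lambda+\sqrt\lambda+1}\sqrt\lambda\,f_\lambda(a).$$

The first two factors have positive limits by the central limit theorem. The third tends to $(2\pi e)^{-1/2}$ by Stirling's formula. Hence $\liminf_{\lambda\to\infty}D>0$. ∎

Part 1 is SBL's Proposition 4, and part 2 is the comparison in their Proposition 3. Their online appendix treats part 3 for $m=3$ after discarding one term of $PP_{A,1}-PP_{A,2}$. That term is $\lambda_2-\lambda_1$ times a positive smooth function, so discarding it raises the derivative at $\rho=1$. Part 3 therefore implies their lemma, and extends it to the exact pivots and to each $m\ge3$. Some lower bound on turnout is needed, since counting outcomes with a single vote gives $D=-\lambda+O(\lambda^2)$ as $\lambda\to0$.

## 6 Conclusions

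Describing strategies by ranks, and separating the choice of party from the decision to vote, reduces SBL's existence theorem to a fixed point of one continuous map. The same argument serves for every preference distribution and every allocation rule.

Their feedback results depend on where a group stands when one more vote would matter. A group about to escape a penalty trails every rival, and so does a group about to catch its only competitor for a prize. Identity (3) turns this into the underdog effect. With three or more competitors at a large common turnout, a group about to catch the leader is on average ahead of a given rival, and the sign of the feedback is reversed.
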